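\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}
\title{A Short Achievability Proof for the Discrete Memoryless Relay Eavesdropper Channel with Non-Causal State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Zarmehi's decode-and-forward secrecy rate for the finite-alphabet relay eavesdropper channel whose i.i.d.\ state is known non-causally to the transmitter and the relay. The rate is proved for every input law under which the relay's input is conditionally independent of the transmitter's input and auxiliary variable, given the state and the relay's auxiliary variable. This condition is built into the original code but is missing from the original statement, which we show to be false without it. In place of bins of typical codewords, we use tables of independent random weights with mean one. A single elementary lemma on these tables serves the relay, the receiver, and the eavesdropper. The proof gives strong secrecy, where the original asks only for weak secrecy.
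\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{nformation-theoretic} secrecy began with Shannon's study of ciphers with a shared key \cite{shannon}. Wyner \cite{wyner} showed that channel noise can take the place of the key, and Csisz\'ar and K\"orner \cite{ck} found the secrecy capacity of the general wiretap channel.

Two extensions of that model matter here. The first adds a state that the transmitter knows in advance, as in the work of Gel'fand and Pinsker \cite{gp}. Secrecy rates for such channels were obtained by Chen and Vinck \cite{cv} and improved by Goldfeld, Cuff, and Permuter \cite{gcp}. The second adds a relay. The decode-and-forward (DF) strategy of Cover and El Gamal \cite{ceg} was adapted to an eavesdropper by Lai and El Gamal \cite{lai}, and to non-causal state by Zaidi, Vandendorpe, and Duhamel \cite{zaidi}.

Zarmehi \cite[Theorem 1]{zarmehi} combined the two and gave a DF secrecy rate for the relay eavesdropper channel with state information (REC-SI). The proof there, the only one we know of, uses nested bins with three auxiliary rates, codewords with up to six indices, and eight error events. Its secrecy analysis relies on two further lemmas, from \cite{lmsy} and \cite{egk}.

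In this paper, we prove the same rate for finite alphabets with one auxiliary rate, two error events per block, and one lemma whose proof takes a few lines. No covering, packing, or equivocation lemma is used, and no earlier coding theorem. The unnormalized leakage tends to zero. The statement in \cite{zarmehi} needs one correction: it optimizes over all joint input laws, whereas its code can produce only those satisfying the Markov condition \eqref{eq:markov} below. We prove the rate for all laws satisfying \eqref{eq:markov}, and show by example that the unrestricted statement is false.

Several of our tools are borrowed. We select sequences by a race of exponential clocks. This is the discrete Poisson functional representation, which Li and El Gamal \cite{leg} and Li and Anantharam \cite{la} used to prove the Gel'fand--Pinsker theorem. The closest technique is the exponential process refinement of Liu and Li \cite{liuli}, which decodes in acyclic networks by weighting each candidate with the reciprocal of its rank in a race. We weight it with a power of its own clock. The weights are then independent with mean one, no estimate of ranks is needed, and the same weights also bound the eavesdropper's knowledge. Powers of exponential clocks appear in \cite{balog}, and mean-one scores for this sampler appear in watermark detection \cite{swz}. Backward decoding \cite{willems} was already used for secrecy in \cite{lai}. Our secrecy analysis consists of a change of measure in the style of \cite{vh}, followed by standard privacy amplification \cite{bbcm,hayashi}.

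Section \ref{sec:model} fixes the notation and the model, and Section \ref{sec:rate} states the theorem. Section \ref{sec:example} gives the counterexample, and Section \ref{sec:con} concludes. The complete proof is in Appendix \ref{app:proof}.

\section{Notations and System Model}\label{sec:model}
\subsection{Notations}
All alphabets, including those of auxiliary variables, are finite. Logarithms are binary, $[x]^+=\max\{x,0\}$, and $[N]=\{1,\dots,N\}$. Boldface letters are sequences of length $n$. For a fixed probability mass function (p.m.f.) $p$, an expression such as $p(\bu|\bs)$ always means the product $\prod_i p(u_i|s_i)$. Conditional p.m.f.s given null events are chosen arbitrarily.

\begin{definition}
For nonnegative random variables $\xi,\eta$ that depend on $n$, we write $\xi\preceq\eta$ (or $\eta\succeq\xi$) if, for every $\epsilon>0$, the probability $\Pr(\xi>2^{n\epsilon}\eta)$ decays exponentially in $n$.
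\end{definition}

By the union bound, this relation is transitive, and a fixed number of such relations can be multiplied. We use two standard facts.
\begin{itemize}
\item[(M)] If $c_n>0$ are constants and $\E\xi\le c_n2^{o(n)}$, then $\xi\preceq c_n$. This is Markov's inequality.
\item[(H)] If the pairs $(A_i,A_i')$ are i.i.d.\ with law $p$, then $2^{-nH(A|A')}\preceq p(\mathbf A|\mathbf A')\preceq 2^{-nH(A|A')}$. This is Hoeffding's inequality for the bounded variables $\log p(A_i|A_i')$.
\end{itemize}

\subsection{System Model}
The REC-SI is a memoryless channel $p(y_2,y,z|x_1,x_2,s)$ with an i.i.d.\ state $S\sim p(s)$. The transmitter sends $X_1$. The relay sends $X_2$ and observes $Y_2$. The receiver observes $Y$, and the eavesdropper observes $Z$.

\begin{definition}
A code of length $\ell$ carries a message $M$ that is uniform on $[K]$ and independent of $S^\ell$. It consists of
\begin{enumerate}
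\item a stochastic map from $(M,S^\ell)$ to $X_1^\ell$ at the transmitter;
\item for each time $i$, a stochastic map from $(Y_2^{i-1},S^\ell)$ to $X_2(i)$ at the relay;
\item a map from $Y^\ell$ to an estimate $\hat M$ at the receiver.
\end{enumerate}
The two encoders randomize independently, and the eavesdropper knows the code.
\end{definition}

\begin{definition}
A rate $R$ is achievable with strong secrecy if there are codes of lengths $\ell=1,2,\dots$ with
\[
\liminf_{\ell\to\infty}\tfrac1\ell\log K\ge R,\qquad \Pr(\hat M\ne M)\to0,\qquad I(M;Z^\ell)\to0 .
\]
\end{definition}
This implies the perfect secrecy considered in \cite{zarmehi}, which concerns only the leakage rate $\frac1\ell I(M;Z^\ell)$.

\section{Achievable Secrecy Rate for REC-SI}\label{sec:rate}
\begin{definition}
Let $\mathcal P$ be the set of p.m.f.s of the form
\begin{equation}\label{eq:pmf}
p(s)\,p(u_1,u_2,x_1,x_2|s)\,p(y_2,y,z|x_1,x_2,s)
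\end{equation}
that satisfy
\begin{equation}\label{eq:markov}
p(x_2|s,u_1,u_2,x_1)=p(x_2|s,u_2).
\end{equation}
For $p\in\mathcal P$, put
\begin{align*}
\tilde R&=\bigl[I(U_1;Y_2|S,U_2)-I(U_1,U_2;Z)\bigr]^+,\\
\hat R&=\bigl[I(U_1,U_2;Y)-I(U_1,U_2;S)-I(U_1,U_2;Z)\bigr]^+ .
\end{align*}
\end{definition}

\begin{theorem}\label{th:main}
For every finite-alphabet REC-SI with i.i.d.\ state known non-causally to the transmitter and the relay, the rate
\[
R_s=\sup_{p\in\mathcal P}\min\{\tilde R,\hat R\}
\]
is achievable with strong secrecy.
\end{theorem}

\begin{proof}
See Appendix \ref{app:proof}.
\end{proof}

The idea is to replace each bin of codewords by a table that gives a random weight of mean one to every sequence. For each state sequence, the table selects a sequence with exactly the desired law, and the selected sequence has an exponentially large weight. Each decoder averages the weights of a candidate table against its own posterior. A wrong table scores one on average, while the right table scores high.

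\begin{remark}
The relay in \cite[Appendix A]{zarmehi} draws its input from $p(x_2|u_2,s)$, independently of the transmitter. Thus \eqref{eq:markov} excludes no law that the code of \cite{zarmehi} can produce.
\end{remark}

\begin{remark}
When $Z$ is constant, Theorem \ref{th:main} gives the DF rate for the state-dependent relay channel; compare \cite{zaidi}. When $S$ is constant, it gives the secrecy rate of \cite[Theorem 2]{lai} for prefix channels of the form $p(x_1|u_1,u_2)p(x_2|u_2)$. Neither case is used in the proof.
\end{remark}

\section{A Counterexample Without the Markov Condition}\label{sec:example}
Theorem 1 of \cite{zarmehi} is printed with the supremum over all laws \eqref{eq:pmf}. To see that this is too large a class, let $\mathcal S$, $\mathcal X_1$, and $\mathcal Z$ have one element each. Let $X_2$ be binary, and let $Y=Y_2=X_2$. Take $U_2$ constant and $U_1=X_2$ uniform. This law has the form \eqref{eq:pmf}, violates \eqref{eq:markov}, and gives $\tilde R=\hat R=1$.

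The transmitter, however, has only one input symbol. Hence $Y^\ell$ is independent of $M$ under every code, and no positive rate is achievable, even without secrecy. Condition \eqref{eq:markov} therefore cannot be dropped.

\section{Conclusion}\label{sec:con}
For finite alphabets and input laws satisfying \eqref{eq:markov}, we proved that the DF rate of \cite{zarmehi} is achievable with strong secrecy. The state is handled entirely by Lemma \ref{lem:table} below, so there are no binning rates to choose and no encoding failures to bound. We have not revisited the Gaussian evaluation in \cite{zarmehi}.

\appendices
\section{Proof of Theorem \ref{th:main}}\label{app:proof}
Let $\mathcal V$ be a finite set, let $n\ge2$, and let $T_\bv$, $\bv\in\mathcal V^n$, be independent exponential variables with mean one. A \emph{table} on $\mathcal V^n$ is the random function
\[
\lambda(\bv)=T_\bv^{-1+1/n}\big/\,\Gamma(1/n).
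\]
For a p.m.f.\ $q$ on $\mathcal V^n$, let $\lambda[q]$ be the sequence that minimizes $T_\bv/q(\bv)$ over the support of $q$.

\begin{lemma}\label{lem:table}
For every $\bv$, we have $\E\lambda(\bv)=1$. For every $q$, the sequence $\bV=\lambda[q]$ has law $q$, and
\[
\E\,\frac{1}{q(\bV)\lambda(\bV)}\le n|\mathcal V| .
\]
\end{lemma}

\begin{proof}
The first claim is the definition of $\Gamma(1/n)$. The variables $T_\bv/q(\bv)$ are independent exponentials whose rates $q(\bv)$ sum to one. So their minimum $\theta$ has mean one and is attained at $\bv$ with probability $q(\bv)$. Substitute $T_\bV=\theta q(\bV)$ and apply H\"older's inequality:
\[
\E\,\frac{1}{q(\bV)\lambda(\bV)}
=\Gamma(1/n)\,\E\bigl[\theta^{1-1/n}q(\bV)^{-1/n}\bigr]
\le\Gamma(1/n)\Bigl(\E\,\frac1{q(\bV)}\Bigr)^{1/n}
\le\Gamma(1/n)\,|\mathcal V| .
\]
Finally, $\Gamma(1/n)=n\,\E\,T_\bv^{1/n}\le n$ by Jensen's inequality.
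\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Rate zero is trivial, and a diagonal argument shows that the achievable rates form a closed set. So fix $p\in\mathcal P$ and $0<R<\min\{\tilde R,\hat R\}$. Write $U=(U_1,U_2)$ and
\[
I_r=I(U_1;Y_2|S,U_2),\qquad I_d=I(U;Y)-I(U;S),\qquad I_e=I(U;Z).
\]
Choose $r$ with $R+I_e<r<\min\{I_r,I_d\}$, and then an integer $B$ with
\[
\delta=(B-1)r-B(R+I_e)>0 .
\]
We use $B$ blocks of length $n\to\infty$, so that $\ell=nB$. Put $N=2^{\lceil nr\rceil}$ and $K=2^{\lceil \ell R\rceil}$. For large $n$, $K$ divides $N^{B-1}$.

\medskip
\emph{Codebook generation:} For $a,b\in[N]$, draw independent tables $\mu_a$ on $\mathcal U_2^n$ and $\lambda_{a,b}$ on $\mathcal U_1^n$. They form the codebook $\C$, which is used in every block. Put
\[
\Lambda_{a,b}(\bu)=\mu_a(\bu_2)\,\lambda_{a,b}(\bu_1),
\]
which has mean one for each $\bu$. Independently of $\C$, draw $h$ uniformly from the maps $[N]^{B-1}\to[K]$ whose fibers all have the same size.

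\medskip
\emph{Encoding:} The transmitter draws $W=(W_1,\dots,W_{B-1})$ uniformly from $h^{-1}(M)$. Then $W$ is uniform and independent of $(\C,h)$. Set $W_0=W_B=1$. In block $j$, with state sequence $\bS$ and $(a,b)=(W_{j-1},W_j)$, the transmitter computes
\[
\bU_2=\mu_a\bigl[p(\,\cdot\,|\bS)\bigr],\qquad
\bU_1=\lambda_{a,b}\bigl[p(\,\cdot\,|\bS,\bU_2)\bigr],
\]
and draws its input from $p(\mathbf x_1|\bS,\bU_1,\bU_2)$. The relay computes $\bU_2$ by the same rule, using its estimate of $W_{j-1}$ as $a$, and draws its input from $p(\mathbf x_2|\bS,\bU_2)$.

\medskip
\emph{Decoding:} After block $j<B$, the relay, using its own $a$ and $\bU_2$, estimates $W_j$ by the $b'$ that maximizes
\[
\sigma_r(b')=\sum_{\bu_1}p(\bu_1|\bS,\bU_2,\bY_2)\,\lambda_{a,b'}(\bu_1).
\]
The receiver works through the blocks $j=B,\dots,2$. In block $j$, using its estimate of $W_j$ as $b$, it estimates $W_{j-1}$ by the $a'$ that maximizes
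\[
\sigma_d(a')=\sum_{\bu}p(\bu|\bY)\,\Lambda_{a',b}(\bu).
\]
It then applies $h$ to its estimate of $W$.

\medskip
\emph{Analysis of the error probability:} In the \emph{ideal system}, the relay and the receiver are always given the true indices in place of their earlier estimates. Run it with the same randomness as the real system. If all its decisions are correct, then the two systems have the same signals and decisions, by induction on the order of the decisions.

Consider one block of the ideal system, given $W$, with true indices $(a,b)$. Apply Lemma \ref{lem:table} to $\mu_a$ given $\bS$, and then to $\lambda_{a,b}$ given $(\bS,\bU_2)$. Together with \eqref{eq:markov}, this shows that the variables of the block are exactly i.i.d.\ with law $p$, on average over $\C$. By (M), it also shows that
\begin{equation}\label{eq:heavy}
p(\bU_1|\bS,\bU_2)\,\lambda_{a,b}(\bU_1)\succeq1,
\qquad
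p(\bU|\bS)\,\Lambda_{a,b}(\bU)\succeq1 .
\end{equation}
The second relation is the product of the first with $p(\bU_2|\bS)\mu_a(\bU_2)\succeq1$. Keep only the term of the selected sequence in each correct score. Then \eqref{eq:heavy} and (H) give
\[
\sigma_r(b)\succeq\frac{p(\bU_1|\bS,\bU_2,\bY_2)}{p(\bU_1|\bS,\bU_2)}\succeq2^{nI_r},
\qquad
\sigma_d(a)\succeq\frac{p(\bU|\bY)}{p(\bU|\bS)}\succeq2^{nI_d}.
\]
The block depends on $\C$ only through $\mu_a$ and $\lambda_{a,b}$. The tables in a wrong score are therefore independent of the block, and each wrong score has mean one. By (M), the sum of the wrong scores at either decoder is $\preceq2^{nr}$. Since $r<\min\{I_r,I_d\}$, each of the $2(B-1)$ decisions is wrong with exponentially small probability. Hence, outside an event of exponentially small probability, the two systems agree and $\hat M=M$.

\medskip
\emph{Analysis of information leakage:} Let $\pi(w|z^\ell)$ be the probability that $W=w$, given $Z^\ell=z^\ell$ and $\C$, in the real system. We first show that
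\begin{equation}\label{eq:post}
K\,\pi(W|Z^\ell)\preceq2^{-n\delta}.
\end{equation}
Since the two systems agree except with exponentially small probability, we may prove this with $Z^\ell$ taken from the ideal system, keeping the same function $\pi$.

Let $\bS_j,\bU_j,\bZ_j$ now denote the sequences $\bS,\bU,\bZ$ of block $j$. Put $\Lambda_j=\Lambda_{W_{j-1},W_j}$ and
\[
D_j=\sum_\bu p(\bu)\Lambda_j(\bu),\qquad
\rho_j=\frac{p(\bZ_j)}{p(\bZ_j|\bU_j)}\cdot\frac{p(\bU_j|\bS_j)\,\Lambda_j(\bU_j)}{D_j}.
\]
Since $\E D_j=1$, we have $D_j\preceq1$. So \eqref{eq:heavy} and (H) give
\begin{equation}\label{eq:rho}
\rho_j\succeq2^{-nI_e}.
\end{equation}

Given $(\C,W)$, the ideal blocks are independent. In block $j$, the sequence $\bU_j$ is a function $f_j(\bS_j)$, and $\bZ_j$ is drawn from $p(\bz|\bS_j,\bU_j)$. The identity
$p(\bs)p(\bu|\bs)p(\bz|\bs,\bu)=p(\bu)p(\bz|\bu)p(\bs|\bu,\bz)$ yields
\[
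\E\bigl[\rho_j\mathbf 1\{\bZ_j=\bz\}\,\big|\,\C,W\bigr]
=p(\bz)\sum_{(\bs,\bu):\,\bu=f_j(\bs)}p(\bs|\bu,\bz)\,\frac{p(\bu)\Lambda_j(\bu)}{D_j}
\le p(\bz).
\]
Here the sum runs over pairs with $p(\bs,\bu,\bz)>0$. The inequality follows by extending it to all pairs and summing over $\bs$ first. Multiplying over the blocks and averaging over the uniform $W$, we get
\[
\E\Bigl[\pi(W|Z^\ell)\prod_{j=1}^B\rho_j\,\Big|\,\C\Bigr]
\le N^{1-B}\sum_{z^\ell}\ \prod_{j=1}^Bp(\bz_j)\sum_w\pi(w|z^\ell)=N^{1-B}.
\]
By (M) and \eqref{eq:rho}, $\pi(W|Z^\ell)\preceq N^{1-B}2^{nBI_e}$. This proves \eqref{eq:post}.

Return to the real system. The map $h$ is independent of $(\C,W,Z^\ell)$, and it sends two distinct points to the same value with probability at most $1/K$. Since $M=h(W)$ is uniform, Jensen's inequality for the average over $h$ gives
\begin{align*}
I(M;Z^\ell|\C,h)
&=\E\log\Bigl(K\sum_{w:\,h(w)=h(W)}\pi(w|Z^\ell)\Bigr)
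\le\E\log\bigl(1+K\pi(W|Z^\ell)\bigr)\\
&\le\log\bigl(1+2^{-n\delta/2}\bigr)+\Pr\bigl(K\pi(W|Z^\ell)>2^{-n\delta/2}\bigr)\log(1+K).
\end{align*}
This tends to zero by \eqref{eq:post}, because $\log(1+K)=O(n)$.

The sum of the error probability and the leakage thus tends to zero on average over $(\C,h)$. For each $n$, fix a realization of $(\C,h)$ for which this sum is at most its average. The resulting codes have rate at least $R$. Lengths not divisible by $B$ are obtained by appending fewer than $B$ fixed input symbols, which changes neither the error probability, the leakage, nor the limiting rate.
\end{proof}

\end{document}
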